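# Cost Distributions Can Make Any Free-Sample Size the Unique Equilibrium of a Large Data Market

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data market of Ananthakrishnan, Fallah and Jordan (2026), $K$ sellers commit to numbers of free samples before competing in a procurement auction. For a fixed regular cost distribution, maximal disclosure is the unique equilibrium once $K$ is large. We show that no prediction of this kind holds uniformly over cost distributions. We keep the model, auction and assumptions unchanged, and choose the sellers' common cost distribution as a function of $K$ and the other parameters. For all sufficiently large $K$, any allowed sample size can be made the unique Nash equilibrium, and any set of sizes can be made the set of symmetric pure equilibria. Nearly log-uniform virtual costs suffice for both. With two sellers, outside finitely many pairs of variance ratio and prior, the free-sample game can be made exactly strategically equivalent to any symmetric game. For every $K\ge2$, either extreme size can be made strictly dominant, and so can every intermediate size if high-quality data is sufficiently rare.

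## 1 Introduction

A buyer of data usually cannot tell how noisy it is before paying. Sellers can address this by showing a few samples, but they risk revealing that their data is poor. One would like to know how many samples competing sellers will show, and which features of the market decide the answer.

Ananthakrishnan, Fallah and Jordan (2026), henceforth AFJ, give a model for this question. Each of $K$ sellers has Gaussian data of low or high variance and a private cost drawn from a regular distribution $F$. Each commits to a free-sample size in $\{0,2,\dots,M\}$, after which the buyer runs an approximately optimal auction. For fixed $F$, AFJ show that sharing nothing is an equilibrium for a suitable prior and variance ratio. They also show that sharing $M$ samples is the unique equilibrium when $K$ exceeds a threshold.

Their simulations, with uniform costs, suggest further structure. The only intermediate equilibrium size reported is $2$, and the only reported coexistence is of sizes $0$ and $2$. In some regions no symmetric equilibrium is detected, and existence is left undecided.

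We ask how far these results can be improved under AFJ's assumptions. Can the threshold be independent of $F$? Are some intermediate sizes impossible? Is there a bound, independent of $M$, on the number of symmetric equilibria? Must a pure equilibrium exist? The answer to all four questions is no.

The main obstacle is that the model is rigid. The signals are Gaussian, the sellers are identical, and the buyer adapts the auction to $F$. Our approach is to find costs that leave sellers almost indifferent among all sample sizes, and then show that perturbing those costs can break the indifference as we wish.

**Theorem 1 (Informal)** With two sellers and any cap $M$, outside finitely many pairs of variance ratio and prior, every symmetric game on the allowed sizes is strategically equivalent to the free-sample game for some regular $F$.

For instance, sellers can be made to play rock–paper–scissors in sample sizes. One might expect competition to remove this freedom. Our second theorem shows that it does not.

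**Theorem 2 (Informal)** Fix the variances, the prior and the cap. For every sufficiently large $K$, a suitable regular $F$, depending on $K$, makes any prescribed size the unique equilibrium. Another choice makes any prescribed set of sizes the set of symmetric pure equilibria. In both cases virtual costs can be nearly log-uniform.

The intuition is that a change in the buyer's belief shifts the logarithm of a seller's auction score. If log virtual costs are uniform on a long interval, the shift matters only near the endpoints. The lower endpoint carries negligible rent. Near the upper endpoint the seller wins only if every rival is about as expensive, and the relative weight of this event is factorially small in $K$. A very small perturbation of the cost distribution therefore determines the sellers' incentives.

**Theorem 3 (Informal)** For every $K\ge2$ and all variances, priors and caps, either $0$ or $M$ can be made strictly dominant by a suitable regular $F$. If the prior probability of low variance is small enough, so can any intermediate size.

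These results are consistent with AFJ's large-market theorem, which fixes $F$ before $K$. They show that this order of quantifiers is essential. Our distributions are designed examples: their supports can be very wide and the resulting payoff differences very small. We make no claim about uniform costs.

### 1.1 Related Work

**Data of unknown quality.** The closest work is AFJ, whose model and mechanism we use. Drakopoulos and Makhdoumi (2023) study free data samples when the buyer may free-ride on them. Hu, Wainwright and Bates (2026) elicit quality through a second-score auction with a statistical test after purchase.

**Competition and disclosure.** Competition promotes disclosure in several persuasion models (Gentzkow and Kamenica, 2017; Au and Kawai, 2020; Hoffmann, Inderst and Ottaviani, 2020). Banerjee, Kempe and Kleinberg (2021) restrict two firms to threshold tests and obtain a unique equilibrium. Terstiege and Wasser (2022) study disclosure of valuations before an optimal auction. That heavy-tailed shocks can weaken competition is known from price theory (Gabaix et al., 2016). Here the distribution of private costs selects the equilibrium level of disclosure.

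**Universality and techniques.** Our statements are in the spirit of the Sonnenschein–Mantel–Debreu theorem (see Debreu, 1974), although the proofs are unrelated. We use two standard devices: the quantile description of Myerson's (1981) virtual costs (Bulow and Roberts, 1989) and the polar form of a polynomial (see Ramshaw, 1989).

## 2 Model

There are $K\ge2$ sellers. Seller $i$'s data is Gaussian with standard deviation $\sigma_L$ with probability $\mu\in(0,1)$, and $\sigma_H>\sigma_L$ otherwise. Its per-sample cost $c_i$ has distribution $F$, density $f$ and virtual cost $\psi(c)=c+F(c)/f(c)$. All qualities and costs are independent.

**Timing and information.** Before learning its quality or cost, each seller chooses a size $m_i\in\mathcal M=\{0,2,\dots,M\}$, where $M\ge2$. The buyer observes $m_i$ and the sample variance of $m_i$ draws. We write $V_i$ for the buyer's posterior mean of seller $i$'s variance, and $X_i=\log V_i$.

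**Utility functions.** The buyer runs the mechanism of AFJ's Proposition 1. It selects the seller minimizing $V_i\psi(c_i)$, buys $\lfloor\sqrt{V_i/(\lambda\psi(c_i))}\rfloor$ samples, and makes Myerson payments. Here $\lambda>0$ is the buyer's weight on payments. Expected payment equals the expectation of quantity times virtual cost, so seller $i$'s payoff is

$$
U_i(\mathbf m)=\mathbb E\left[(\psi(c_i)-c_i)\left\lfloor\sqrt{\frac{V_i}{\lambda\psi(c_i)}}\right\rfloor\mathbf 1\{i\text{ is selected}\}\right].\tag{1}
$$

**Solution concept.** Fix any $\lambda>0$ and $\alpha\ge3$ throughout. We call $F$ *admissible* if:

1. its support is a compact interval $[c_{\min},c_{\max}]\subset(0,\infty)$, on which $f$ is bounded above and away from zero;
2. $\psi$ is continuous and strictly increasing;
3. $\sigma_L\ge\alpha\sqrt{\lambda\psi(c_{\max})}$.

These conditions imply all of AFJ's assumptions on costs. We study exact Nash equilibria of (1). The pure ones, together with the mechanism, are $1/(\alpha-1)$-approximate subgame perfect equilibria in AFJ's sense.

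**Beliefs.** Put

$$
r=\sigma_H/\sigma_L,\qquad \gamma=\frac1{r^2-1},\qquad D=2\log r,\qquad b=\log\sigma_H^2 .
$$

Let $V(m)$ and $X(m)$ denote $V_i$ and $X_i$ when $m_i=m$. Then $X(m)\in(b-D,b)$. Write $d=d(m)=\max(m-1,0)$.

For $m\ge2$, a rescaled sample variance $W$ is Gamma distributed with shape $d/2$. Its rate is $\gamma$ under $\sigma_H$ and $\gamma+1$ under $\sigma_L$. For $m=0$, set $W=0$. The likelihood ratio and posterior mean are

$$
\Lambda=r^de^{-W},\qquad V(m)=\frac{(1-\mu)\sigma_H^2+\mu\Lambda\sigma_L^2}{1-\mu+\mu\Lambda}.\tag{2}
$$

Let $a_m$ be the value of $X(m)$ at $W=0$, the lower end of its support. It is strictly decreasing in $m$. We write $\sigma_0^2=e^{a_0}$ for the prior mean variance.

**Lemma 1 (Moments of the posterior).**

(a) *Every $V(m)$ has mean $\sigma_0^2$. If $m<m'$ and $\phi$ is convex, then $\mathbb E\phi(V(m))\le\mathbb E\phi(V(m'))$. The inequality is strict if $\phi$ is strictly convex on an interval that contains $V(m')$ with positive probability.*

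(b) *As $\theta\to\infty$, up to constant factors,*

$$
\mathbb E V(m)^{-\theta}\asymp e^{-\theta a_m}\theta^{-d/2}\quad(m\in\mathcal M),\qquad
\mathbb E V(m)^{\theta}\asymp e^{\theta b}\theta^{-\gamma}(\log\theta)^{d/2-1}\quad(m\ge2).
$$

*Proof.* By sufficiency, $V(m)$ is distributed as the posterior mean after $d$ independent $N(0,\sigma_i^2)$ observations. These posterior means form a martingale whose increments have atomless conditional laws. Conditional Jensen gives (a). Strictness holds because a strictly convex function meets a line at most twice.

Part (b) is trivial for $m=0$. For $m\ge2$, the unconditional density of $W$ is within constant factors of $w^{d/2-1}e^{-\gamma w}$. By (2),

$$
X(m)-a_m\asymp\min(W,1),\qquad b-X(m)\asymp e^{-W}.
$$

The first estimate follows by substituting $w=u/\theta$. For the second, $e^{-\theta b}\mathbb EV(m)^\theta$ lies between constant multiples of integrals of the form

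$$
\int_0^\infty w^{d/2-1}e^{-\gamma w}\exp(-c\theta e^{-w})\,dw,\qquad c>0.
$$

The range $w\le\frac12\log\theta$ contributes $O(e^{-c\sqrt\theta})$. On the rest, substitute $w=\log\theta+u$. By dominated convergence, the integral is asymptotic to $\theta^{-\gamma}(\log\theta)^{d/2-1}\int_{\mathbb R}e^{-\gamma u}\exp(-ce^{-u})\,du$. ∎

## 3 The Cost Design Subproblem

We first identify payoffs that admissible distributions can approximate. Let $k$ be a bounded measurable function on $[0,D]$. Let $h\ge0$ be a bounded measurable function on $\mathbb R$ that vanishes for large $y$, and put $S(y)=\int_y^\infty h$. For a profile $x$ of log posterior variances, define

$$
A_k(x)=e^{x_1/2}\int_0^{(\min_{j\ne1}x_j-x_1)_+}(e^{y/2}-e^{-y/2})\,k(y)\,dy,
$$

$$
G_h(x)=\int_{\mathbb R}e^{y/2}\,h(y-x_1)\prod_{j\ne1}S(y-x_j)\,dy .
$$

**Proposition 1 (Realizable payoffs).** *Suppose $k\ge0$. For every $\varepsilon>0$ there are an admissible $F$ and $\kappa>0$ such that, at every profile $\mathbf m$,*

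$$
\big|\kappa U_1(\mathbf m)-\mathbb E[A_k(X)+G_h(X)]\big|\le\varepsilon .
$$

*Moreover:*

(i) *Suppose $k=k_z$ depends continuously, in the supremum norm, on $z$ in a compact subset of a Euclidean space. Then $\kappa$ can be independent of $z$, and the payoffs can be continuous in $z$.*

(ii) *Suppose $k=0$, $h=0$ on $(0,\infty)$, and $|h-1|\le\delta\le\frac12$ on $(-\infty,0]$. Then $\log\psi(c)$ can have a density on an interval whose values differ by a factor of at most $(1+\delta)/(1-\delta)$.*

The general construction puts almost all probability near the lowest cost, where a seller earns no rent. A rare *near layer* of somewhat higher costs generates $A_k$. A rare *far layer* of much higher costs generates $G_h$.

We work with quantiles. For a bounded nondecreasing $\Psi:[0,1]\to(0,\infty)$, let $c_\Psi(q)=q^{-1}\int_0^q\Psi$. With $q_1,\dots,q_K$ independent and uniform on $[0,1]$, put

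$$
R_\Psi(\mathbf m)=\mathbb E\left[\sqrt{V_1}\,\frac{\Psi(q_1)-c_\Psi(q_1)}{\sqrt{\Psi(q_1)}}\,\mathbf 1\{V_1\Psi(q_1)<V_j\Psi(q_j)\ \ \forall j\ne1\}\right].
$$

**Lemma 2 (From virtual costs to costs).** *Suppose $\Psi$ is Lipschitz with slope bounded away from zero, and $0<\tau\le\sigma_L/(\alpha\sqrt{\sup\Psi})$. Then the law of $\tau^2c_\Psi(q_1)/\lambda$ is admissible. Its virtual cost at quantile $q$ is $\tau^2\Psi(q)/\lambda$, and*

$$
|(\lambda/\tau)U_1-R_\Psi|\le\tau\sup\Psi .
$$

*Proof.* The derivative $c_\Psi'(q)=q^{-2}\int_0^q(\Psi(q)-\Psi(u))\,du$ is bounded above and away from zero, and hence so is the cost density. The formula for the virtual cost follows from $c_\Psi+qc_\Psi'=\Psi$. The bound on $\tau$ gives the third admissibility condition.

By (1), $(\lambda/\tau)U_1$ is obtained from $R_\Psi$ by replacing $\sqrt{V_1/\Psi}$ with $\tau\lfloor\tau^{-1}\sqrt{V_1/\Psi}\rfloor$. These two factors differ by at most $\tau$. ∎

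*Proof of Proposition 1.* Replacing $h$ by $h\mathbf 1_{[-T,\infty)}$ changes $\mathbb EG_h$ by $o(1)$ as $T\to\infty$, by dominated convergence. For the main claim and (i), we may therefore assume that $h$ has compact support.

For small $\eta>0$, let $Y=2(K-1)\log(1/\eta)$. Choose $\Psi$ so that the law of $\log\Psi(q_1)$ has three parts:

- density $\eta k(y)$ on $(0,D]$, the near layer;
- density $\eta h(y-Y)$, the far layer;
- the remaining mass $1-O(\eta)$ at $0$.

A type in the atom has $\Psi=c_\Psi$ and earns nothing. A near type at $y$ has $\Psi=e^y$ and $c_\Psi=1+O(\eta)$. With probability $1-O(\eta)$ all its rivals are in the atom, and it then wins exactly when $y<\min_{j\ne1}X_j-X_1$. Near types thus contribute $\eta\,\mathbb EA_k+O(\eta^2)$ to $R_\Psi$.

A far type has $c_\Psi\le e^D+O(\eta)\Psi=o(\Psi)$. For small $\eta$ the far layer lies above $2D$, so this type can win only if all rivals are also far types. Far types thus contribute

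$$
(1+o(1))\,\eta^Ke^{Y/2}\,\mathbb EG_h=(1+o(1))\,\eta\,\mathbb EG_h .
$$

Hence $R_\Psi/\eta\to\mathbb E[A_k+G_h]$, uniformly in $z$. Fix a sufficiently small $\eta$.

Next extend $\Psi$ by $1$ to negative arguments, and smooth it:

$$
\Psi^\iota(q)=\iota q+\frac1\iota\int_{q-\iota}^q\Psi\quad(0<\iota\le1),\qquad \Psi^0=\Psi .
$$

For $\iota>0$, this function satisfies the hypothesis of Lemma 2.

We claim that $R_{\Psi^\iota}$ is jointly continuous in $(z,\iota)$. Along any convergent sequence of parameters, the laws of the unsmoothed $\Psi(q_1)$ converge in total variation. The functions $\Psi^\iota$ therefore converge boundedly almost everywhere, as do their averages. In the limit, ties involving seller 1 have probability zero except when $\iota=0$ and seller 1 is in the atom, where its rent vanishes. Dominated convergence proves the claim.

By compactness, a small $\iota>0$ changes $R_\Psi$ by a uniformly small amount. Lemma 2, with a small common $\tau$, now gives the approximation with $\kappa=\lambda/(\tau\eta)$. The rounded payoffs are also continuous in $z$, since ties and discontinuities of the floor have probability zero. This proves the main claim and (i).

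For (ii), instead let $\log\Psi(q_1)$ have density $h/Z$ on $[-T,0]$, where $Z=\int_{-T}^0h$. At the quantile where $\log\Psi=y$,

$$
\frac{c_\Psi}{\Psi}=\frac{\int_{-T}^ye^{u-y}h(u)\,du}{\int_{-T}^yh(u)\,du}\le\min\Big(1,\frac3{T+y}\Big).
$$

Dominated convergence gives $Z^KR_\Psi\to\mathbb EG_h$ as $T\to\infty$. Lemma 2 applies directly to this $\Psi$. ∎

## 4 Free-Sample Equilibria

### 4.1 Every symmetric game with two sellers

**Theorem 1 (Universality in duopoly).** *Let $K=2$. For each $M\ge2$ there is a finite set of pairs $(r,\mu)$, all with $r\le\sqrt3$, outside which the following holds. For every $\Gamma:\mathcal M^2\to\mathbb R$ there are an admissible $F$, a constant $\kappa'>0$ and a function $\chi$ such that*

$$
U_1(m,m')=\kappa'\,\Gamma(m,m')+\chi(m')\qquad\text{for all }m,m'\in\mathcal M .
$$

The free-sample game then has exactly the best responses and equilibria of the symmetric game $\Gamma$. If $\Gamma$ is the identity matrix, every size is a strict symmetric equilibrium. If $M\ge3$ and $\Gamma$ rewards only the cyclic successor of the rival's size, there is no pure equilibrium, symmetric or otherwise.

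#### 4.1.1 Proof of Theorem 1

**A game of complete indifference.** Let $h=\mathbf 1_{(-\infty,0]}$ and $s=(x_2-x_1)_+$. Then

$$
G_h(x)=\int_{-\infty}^{x_1}e^{y/2}(x_2-y)_+\,dy=4e^{x_2/2}-e^{x_1/2}\int_0^s2(e^{y/2}-1)\,dy .
$$

The function $k_*(y)=2/(1+e^{-y/2})$ satisfies $(e^{y/2}-e^{-y/2})k_*(y)=2(e^{y/2}-1)$. Therefore

$$
A_{k_*}(x)+G_h(x)=4e^{x_2/2}.\tag{3}
$$

This payoff does not depend on seller 1's action. Since $k_*\ge1$ on $[0,D]$, we can perturb $k_*$ in any bounded direction.

**Lemma 3 (Perturbations span all payoffs).** *Outside a finite set as in Theorem 1, the linear map sending a bounded signed function $k$ to the values of $\mathbb EA_k(X)$ at the profiles $(m,m')\ne(0,0)$ is onto.*

*Proof.* Take $k(y)=\theta(e^{\theta y}-1)/(e^{y/2}-e^{-y/2})$, which is bounded on $(0,D]$. Then $A_k=e^{x_1/2}(e^{\theta s}-1-\theta s)$. At the profile $(m,m')$, as $\theta\to\infty$,

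$$
\mathbb EA_k=\mathbb EV(m)^{1/2-\theta}\;\mathbb EV(m')^\theta+O(\theta).
$$

By Lemma 1(b), the product has order

$$
\begin{cases}
e^{\theta(b-a_m)}\,\theta^{-d(m)/2-\gamma}\,(\log\theta)^{d(m')/2-1},&m'\ge2,\\[2pt]
e^{\theta(a_0-a_m)}\,\theta^{-d(m)/2},&m'=0,\ m\ge2 .
\end{cases}
$$

All these orders are exponentially large. Within each line they are pairwise distinct, meaning that their ratios tend to $0$ or $\infty$.

A profile $(m,m')$ in the first line can match a profile $(m'',0)$ in the second only if

$$
2\gamma=d(m'')-d(m)\qquad\text{and}\qquad b-a_m=a_0-a_{m''}.
$$

The first equation leaves finitely many values of $r$, all at most $\sqrt3$. For each of them, exponentiating the second gives a rational equation in $\mu$. It is not an identity, because the two sides above tend to $D$ and $0$ as $\mu\to1$. So it has finitely many solutions.

Outside these pairs, any nontrivial linear combination of the coordinates has a single dominant term as $\theta\to\infty$. It therefore cannot vanish for every $k$. ∎

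**Exact realization.** Let $z=(z(m,m'))_{m\ge2,\,m'\in\mathcal M}$. By Lemma 3 there is a linear map $z\mapsto\tilde k_z$ such that $\mathbb EA_{\tilde k_z}$ equals $z(m,m')$ when $m\ge2$ and equals $0$ when $m=0$. At $(0,0)$ the latter holds automatically.

Choose $\rho>0$ so that $k_z=k_*+\tilde k_z\ge0$ on the cube $\|z\|_\infty\le\rho$. Apply Proposition 1(i) with $\varepsilon=\rho/4$, and write

$$
\Delta(z)=\big(\kappa[U_1(m,m')-U_1(0,m')]\big)_{m\ge2,\,m'\in\mathcal M}.
$$

The map $\Delta$ is continuous, and (3) gives $\|\Delta(z)-z\|_\infty\le\rho/2$.

Let $z^*$ be a positive multiple of $(\Gamma(m,m')-\Gamma(0,m'))_{m\ge2,m'\in\mathcal M}$ with $\|z^*\|_\infty\le\rho/2$. The map $z\mapsto z^*+z-\Delta(z)$ sends the cube into itself. By Brouwer's theorem it has a fixed point, and there $\Delta(z)=z^*$. ∎

### 4.2 Every sample size in a large market

We now fix $\sigma_L,\sigma_H,\mu,M$ and consider many sellers. Since a symmetric pure profile is described by one size, we identify the two.

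**Theorem 2 (Arbitrary equilibria with many sellers).** *For all $\sigma_L<\sigma_H$, $\mu\in(0,1)$, $M\ge2$ and $\varepsilon>0$, there is $K_0$ such that the following hold for every $K\ge K_0$.*

(a) *For each $m^*\in\mathcal M$, some admissible $F$ makes $(m^*,\dots,m^*)$ the unique Nash equilibrium, pure or mixed.*

(b) *For each $\mathcal E\subseteq\mathcal M$, possibly empty, some admissible $F$ makes $\mathcal E$ the set of symmetric pure equilibria. All of these equilibria are strict.*

*In both cases, $\log\psi(c)$ has a density on an interval whose values differ by a factor of at most $1+\varepsilon$.*

The proof perturbs the log-uniform distribution by a relative amount of about $1/\sqrt{K!}$. The linear effect on $G_h$ is then about $\sqrt{K!}$, while the nonlinear and endpoint effects are only exponential in $K$.

#### 4.2.1 Proof of Theorem 2

Put $N=K-1$. For a polynomial $p(s)=\sum_{i\le n}p_is^i$ with $n\le N$, its polar form is

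$$
P(s_1,\dots,s_N)=\sum_{i\le n}p_i\binom Ni^{-1}e_i(s_1,\dots,s_N),
$$

where $e_i$ is the elementary symmetric polynomial of degree $i$.

**Lemma 4 (A small perturbation with prescribed effect).** *Fix $p$. For all large $N$ there is a function $\varphi$ supported in $[-D-N-1,-D]$, with $\sup|\varphi|\le e^{O(N)}/\sqrt{N!}$, such that*

$$
\int e^{z/2}\varphi(z)\prod_{j=1}^N(s_j-z)\,dz=\sqrt{N!}\;P(s_1,\dots,s_N).
$$

*Proof.* For $i\le n$, let

$$
w_i=\sum_{l=0}^{N-i}(-1)^{N-i-l}\binom{N-i}{l}\mathbf 1_{[D+l,D+l+1)} .
$$

Then $|w_i|\le2^N$. Writing a finite difference as an average of derivatives gives

$$
\int w_i(u)(s+u)^N\,du=\frac{N!}{i!}\,\mathbb E(s+\zeta_i)^i,
$$

where $\zeta_i$ is $D$ plus a sum of $N-i+1$ independent uniform variables on $[0,1]$.

The polynomial $\mathbb E(s+\zeta_i)^i$ is monic of degree $i$, with coefficients polynomially bounded in $N$. Solving a unitriangular system of fixed size, we obtain $p(s)=\sum_{i\le n}\beta_i\,\mathbb E(s+\zeta_i)^i$ with $|\beta_i|\le N^{O(1)}$. Set

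$$
\varphi(z)=\frac{e^{-z/2}}{\sqrt{N!}}\sum_{i\le n}\beta_i\,i!\,w_i(-z).
$$

This function has the stated support and bound, and $\int e^{z/2}\varphi(z)(s-z)^Ndz=\sqrt{N!}\,p(s)$. Comparing coefficients, with $p_i=0$ for $i>n$, gives

$$
\binom Ni\int e^{z/2}\varphi(z)(-z)^{N-i}\,dz=\sqrt{N!}\,p_i\qquad(0\le i\le N).
$$

Expanding $\prod_j(s_j-z)=\sum_ie_i(s)(-z)^{N-i}$ completes the proof. ∎

For a continuous function $g$ on $[-D,D]$ and $t\in[b-D,b]$, define

$$
\Pi_m(t)=\mathbb E\big[e^{X(m)/2}\,g(t-X(m))\big].
$$

At a mixed profile, let $t_j=\mathbb EX_j$, where the expectation includes seller $j$'s randomization. Let $t_{-i}$ be the average of $t_j$ over $j\ne i$.

**Lemma 5 (The limiting game).** *Fix $g$ and $\varepsilon,\varepsilon'>0$. For every sufficiently large $K$ there are $\kappa>0$ and an admissible $F$, with the density property of Theorem 2, such that*

$$
\Big|\kappa\big[U_i(m,\cdot)-U_i(m',\cdot)\big]-\big[\Pi_m(t_{-i})-\Pi_{m'}(t_{-i})\big]\Big|<\varepsilon'
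$$

*for all $i,m,m'$ and all mixed strategies of the rivals.*

*Proof.* By symmetry take $i=1$. By the Weierstrass approximation theorem we may assume $g=p$ is a polynomial.

Take $\varphi$ from Lemma 4, and put $\delta=\sup|\varphi|$ and $h=\mathbf 1_{(-\infty,0]}+\varphi$. Then $\delta\to0$ as $N\to\infty$. We have $S(y)=(-y)_+$ for $y\ge-D$, and $|S(y)+y|\le\delta|y|$ for $y\le0$. With $s_j=x_j-x_1$,

$$
\begin{aligned}
G_h(x)={}&\int_{\mathbb R}e^{y/2}\prod_{j\ne1}S(y-x_j)\,dy-\int_{x_1}^\infty e^{y/2}\prod_{j\ne1}S(y-x_j)\,dy\\
&+e^{x_1/2}\int e^{z/2}\varphi(z)\prod_{j\ne1}S(z-s_j)\,dz .
\end{aligned}
$$

The first integral does not involve $x_1$; call it $G^0(x_{-1})$. In the second, only $x_1<y<\min_{j\ne1}x_j$ contributes, so it is at most $\sigma_HD^K$.

In the third, $z\le-D$, and so $0\le s_j-z\le2|z|$. Replacing each $S(z-s_j)$ by $s_j-z$ causes an error of at most

$$
\sigma_H\,\delta\big((1+\delta)^N-1\big)\int_0^\infty e^{-u/2}(2u)^N\,du\le\delta^2\,N!\,e^{O(N)}\le e^{O(N)} .
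$$

Lemma 4 now gives, uniformly in $x$,

$$
G_h(x)=G^0(x_{-1})+\sqrt{N!}\,\big(e^{x_1/2}P(s_2,\dots,s_K)+o(1)\big).
$$

The form $P$ is affine in each argument and the $X_j$ are independent. Taking expectations over the rivals therefore replaces each $X_j$, $j\ne1$, by $t_j$.

Next, $e_i/\binom Ni$ is the expected product of $i$ coordinates sampled without replacement. Sampling with replacement repeats an index with probability $O(1/N)$. Hence

$$
P(t_2-x_1,\dots,t_K-x_1)=p(t_{-1}-x_1)+O(1/N)
$$

uniformly. Finally, apply Proposition 1(ii) with error $1$, average over pure profiles, and divide by $\sqrt{N!}$. ∎

Write $\bar x_m=\mathbb EX(m)$. By Lemma 1(a), it is strictly decreasing in $m$. For $g(s)=e^{(1/2-\theta)s}$ we have

$$
\Pi_m(t)=e^{(1/2-\theta)t}\,\mathbb EV(m)^\theta .\tag{4}
$$

**A prescribed unique equilibrium.** Let $B_m=\mathbb EV(m)^2$ and $C_m=\mathbb EV(m)^\theta$, where $\theta>2$. Let $m^+$ denote the size following $m$. By Lemma 1, both sequences are strictly increasing, and $C_{m^+}/C_m\to\infty$ as $\theta\to\infty$. We can therefore fix $\theta$ so that the positive ratios

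$$
Q_m=\frac{B_{m^+}-B_m}{C_{m^+}-C_m}\qquad(m<M)
$$

are strictly decreasing in $m$.

For $g(s)=e^{-3s/2}-\beta e^{(1/2-\theta)s}$, equation (4) gives

$$
\Pi_m(t)=e^{-3t/2}\big(B_m-\pi(t)C_m\big),\qquad \pi(t)=\beta e^{-(\theta-2)t}.
$$

Let $t^*=\bar x_{m^*}$. Choose $\beta>0$ so that $Q_m>\pi(t^*)$ for $m<m^*$ and $Q_m<\pi(t^*)$ for $m^*\le m<M$.

Since $\pi$ is decreasing, $m^*$ strictly beats every smaller size when $t\ge t^*$, and every larger size when $t\le t^*$. By compactness, there is $\eta>0$ such that these comparisons hold with margin $\eta$ for $t\ge t^*-\eta$ and $t\le t^*+\eta$, respectively. Apply Lemma 5 with $\varepsilon'=\eta$ and $K>D/\eta$.

Consider any mixed equilibrium, and let $\bar t$ be the average of all the $t_j$. Then $|t_{-i}-\bar t|\le D/K<\eta$ for every $i$. There are two cases.

- If $\bar t\ge t^*$, no seller uses a size below $m^*$. Then every $t_j\le t^*$, with equality only if seller $j$ plays $m^*$ surely. Since $\bar t\ge t^*$, all sellers do so.
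- If $\bar t\le t^*$, no seller uses a size above $m^*$. Then every $t_j\ge t^*$, and the same conclusion follows.

An equilibrium exists by Nash's theorem, which proves (a).

**A prescribed set of symmetric equilibria.** Consider the $M^2$ functions of $\theta$ obtained by setting $t=\bar x_{m'}$ in (4). By Lemma 1(b), their orders of growth are pairwise distinct. Indeed, the power of $\theta$ shows whether $m=0$, the power of $\log\theta$ identifies $m$ otherwise, and the exponential rate then identifies $m'$.

These functions are therefore linearly independent, so the linear map $g\mapsto(\Pi_m(\bar x_{m'}))_{m,m'}$ is onto. Choose $g$ so that this matrix is diagonal, with entry $1$ for $m\in\mathcal E$ and $-1$ for $m\notin\mathcal E$. Lemma 5 with $\varepsilon'=1$ proves (b).

There are finitely many choices of $m^*$ and $\mathcal E$, so one $K_0$ serves for all of them. ∎

### 4.3 Dominant sample sizes with any number of sellers

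The preceding theorems leave out markets with $3\le K<K_0$. Our last result applies to every $K$, with a condition on the prior for intermediate sizes.

**Theorem 3 (Dominant sizes).** *Fix $K\ge2$, $\sigma_L<\sigma_H$ and $M\ge2$.*

(a) *For every $\mu\in(0,1)$ and $m^*\in\{0,M\}$, some admissible $F$ makes $m^*$ strictly dominant.*

(b) *There is $\mu_0>0$ such that, for every $\mu\in(0,\mu_0)$, the same holds for every $m^*\in\mathcal M$.*

When $\mu$ is small, beliefs move little, so a smooth payoff depends mainly on their second and third moments. We will reward the second moment of the likelihood ratio and penalize the third, which grows faster with the sample size.

#### 4.3.1 Proof of Theorem 3

Strict dominance survives small changes in payoffs. By Proposition 1, it suffices to obtain it for a payoff of the form $\mathbb E[A_k+G_h]$.

**The maximal size.** Take $h=0$ and $k=1$. With $v=e^{x_1}$ and $w=\min_{j\ne1}e^{x_j}$,

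$$
A_k=2(\sqrt w-\sqrt v)_+^2/\sqrt w .
$$

This is convex in $v$, and strictly convex for $v<w$. Against any rival profile, $w>e^{a_M}$ almost surely, so given $w$ the event $V(M)<w$ has positive probability. Lemma 1(a) shows that $M$ is strictly dominant.

**The size zero.** Take $k=0$, $a=1/(2K)$ and $h(y)=ae^{-ay}\mathbf 1_{[0,T]}(y)$. Then $S(y)\le e^{-ay}$ everywhere, and $S(y)=e^{-ay}-e^{-aT}$ on $[0,T]$.

The integrand of $G_h$ vanishes unless $0\le y-x_1\le T$, and it is at most $a\prod_je^{ax_j}$. As $T\to\infty$, it converges to this bound uniformly on $D\le y-x_1\le T-\sqrt T$. Hence

$$
\frac{\mathbb EG_h}{aT}\longrightarrow\prod_{j=1}^K\mathbb EV(m_j)^a .
$$

By Lemma 1(a), the limit is strictly decreasing in $m_1$. This proves (a).

**A family of smooth payoffs.** For (b), put $N=K-1$ and $k=0$. For smooth compactly supported $h\ge0$, let $u_2(h)$ and $u_3(h)$ be the second and third derivatives of $v\mapsto G_h(\log v,0,\dots,0)$ at $v=1$. Thus

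$$
u_2=\int e^{y/2}S^N(h''+h')\,dy,\qquad u_3=-\int e^{y/2}S^N(h'''+3h''+2h')\,dy .
$$

Integration by parts, using $S'=-h$, gives

$$
u_2=\int e^{y/2}\Big[\tbinom N2S^{N-2}h^3+\tfrac N4S^{N-1}h^2-\tfrac14S^Nh\Big]dy,\tag{5}
$$

$$
u_3=N\int e^{y/2}S^{N-1}(h')^2\,dy+\int e^{y/2}H(S,h)\,h'\,dy .\tag{6}
$$

Here $H$ is a polynomial depending only on $N$, and the first term of (5) is absent when $N=1$.

For the function $h$ used for size zero, the right side of (5) equals

$$
aT\Big[\tbinom N2a^2+\tfrac{Na}4-\tfrac14\Big]+o(T).
$$

This is negative for large $T$, because $Na<\frac12$. Mollifying gives a smooth $h_0\ge0$ with $u_2(h_0)<0$.

Let $h_1$ be a smooth bump of unit mass, supported where $h_0>0$. As the bump narrows, the second term of (5) diverges while the third stays bounded. We may thus assume $u_2(h_1)>0$.

The functions $(1-s)h_0+sh_1$, for $s\in[0,1]$, and their tail integrals are uniformly positive on some closed interval. Let $\phi\not\equiv0$ be smooth and supported in that interval. Set

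$$
\tilde h_s(y)=(1-s)h_0(y)+sh_1(y)+\omega^{-1/2}\phi(y)\sin(\omega y).
$$

For large $\omega$ these functions are nonnegative, and (5) still gives $u_2(\tilde h_0)<0<u_2(\tilde h_1)$. The first term of (6) is at least a positive constant times $\omega$, and the second is $O(\sqrt\omega)$, uniformly in $s$. Fix $\omega$ so large that also $u_3(\tilde h_s)\ge1$ for all $s$. This family does not depend on $\mu$.

**An intermediate size.** Let $\nu=\mu(1-r^{-2})$ and $\xi_j=V_j/\sigma_0^2-1$. The $\xi_j$ are independent with mean zero. Since $\Lambda_j\le r^{M-1}$, equation (2) gives

$$
\xi_j=-\nu(\Lambda_j-1)+O(\mu^2)
$$

uniformly as $\mu\to0$.

Adding $t$ to every coordinate multiplies $G_h$ by $e^{t/2}$. So $G_{\tilde h_s}(X)/\sigma_0$ is a smooth function of $\xi$ that does not depend on $\mu$. Expand it to third order. Every monomial involving several sellers contains some $\xi_j$ to the first power, and thus has mean zero. Up to terms independent of $m_1$, and uniformly in $s$,

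$$
\frac{\mathbb EG_{\tilde h_s}}{\sigma_0}=\frac{u_2}2\,\mathbb E\xi_1^2+\frac{u_3}6\,\mathbb E\xi_1^3+O(\mu^4).\tag{7}
$$

The Gamma law gives $\mathbb E\Lambda_1^l=\rho_l^{\,d}+O(\mu)$, where $d=d(m_1)$ and $\rho_l=r^l\sqrt{\gamma/(\gamma+l)}$. The $\rho_l$ are the moments of a nonconstant positive variable with mean $\rho_1=1$. Hence $1<\rho_2<\rho_3$.

The sequence $\beta\rho_2^{\,d}-\rho_3^{\,d}$ increases from $d$ to $d+1$ exactly when

$$
\beta>\frac{\rho_3-1}{\rho_2-1}\Big(\frac{\rho_3}{\rho_2}\Big)^d .
$$

The right side is strictly increasing in $d$. We can therefore fix $\beta$ so that the sequence has its unique maximum at $d(m^*)$.

For small $\mu$, the intermediate value theorem gives $s$ with $u_2(\tilde h_s)/u_3(\tilde h_s)=(\beta-3)\nu/3$. Then (7) becomes

$$
\frac{u_3\nu^3}6\Big[(\beta-3)\,\mathbb E(\Lambda_1-1)^2-\mathbb E(\Lambda_1-1)^3\Big]+O(\mu^4)
=\frac{u_3\nu^3}6\big[\beta\rho_2^{\,d}-\rho_3^{\,d}+1-\beta\big]+O(\mu^4).
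$$

Since $u_3\ge1$, the size $m^*$ is strictly dominant for all sufficiently small $\mu$. There are finitely many sizes, so one $\mu_0$ serves for all. ∎

## 5 Conclusion

In a sufficiently large market, AFJ's assumptions on costs place no restriction on the set of symmetric pure equilibria, and they allow any sample size to be the unique equilibrium. In duopoly, outside a finite exceptional set, they place no restriction on incentives beyond symmetry. Sharper predictions in these cases require more information about the cost distribution.

Several questions remain open. We give no explicit values for $K_0$ or $\mu_0$, and we do not know whether the exceptional set in Theorem 1 can be removed. We also do not know whether Theorem 2(a)–(b), without the density property, holds for every $K\ge3$. Finally, it would be useful to learn whether a stronger shape condition, such as log-concavity of the cost density, forces the simple equilibrium structure seen in AFJ's simulations.
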